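# Cascading Bandits with a Fixed Budget: Optimal Error Exponents and a Threshold for Uniform Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the probability of misidentifying the best $K$ of $L$ items can decay in cascading bandits when the number of time steps is fixed. Zhong, Cheung and Tan (2020) left this setting open. If click probabilities are at most $p$, the factor lost relative to a variance-aware gap complexity is $\Theta(\log(2+Lp+L/K))$. We then ask whether one algorithm can have the best possible error exponent on all instances at once. For long lists and rare clicks this is possible, up to a factor $1-o(1)$, when $L\le 3K/2$. The exponent is then that of a learner who observes every item at every step. On instances whose two borderline items have close click probabilities, the threshold is exactly $L=2K$. The algorithm balances evidence over pairs of instances, and the matching lower bound uses an environment that changes during the run.

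## 1. Introduction

A recommender shows each user a list of $K$ items from a catalogue of $L$. In the cascade model (Craswell et al., 2008; Kveton et al., 2015), the user reads from the top and leaves at the first click. Nothing is learned about the items below that click, so the amount of feedback is random.

Zhong et al. (2020) bounded the time needed to identify the best list with a prescribed confidence. They proposed the fixed-budget problem as future work, and pointed to the dependence between observations and time steps as the obstacle. We determine how far guarantees of their type extend to this setting.

**Main Contributions.** Let $\mu\asymp\min\{K,1/p\}$ be the expected number of observations per step when every click probability is $p$.

First, we give an efficient algorithm that loses a factor $O(\log(2+L/\mu))$ relative to a variance-aware gap complexity. We prove that every algorithm loses this much, for all $L$, $K$ and $p\le1/2$.

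Second, we show that observing about half of the catalogue per step can be as good as observing all of it. On instances with a small relative gap, one algorithm attains essentially the fraction $\min\{1,2\mu/L\}$ of the full-information exponent.

Third, we prove that the resulting threshold $L=2K$ is sharp when clicks are rare.

**Literature review.** The only earlier fixed-budget guarantee for cascading bandits that we know is due to Balagopalan et al. (2026). They apply a general conversion to the CascadeBAI algorithm of Zhong et al., and so inherit its variance-blind complexity, up to logarithmic factors. Vial et al. (2022) showed that variance matters in this model, for regret.

With one pull per step, elimination algorithms lose a factor $\log L$ (Audibert et al., 2010; Bubeck et al., 2013; Karnin et al., 2013). Carpentier and Locatelli (2016) proved this loss necessary. Jun et al. (2016) treat batches with semi-bandit feedback. Our first algorithm and first lower bound adapt these ideas.

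Qin (2022) asked about uniformly optimal fixed-budget algorithms. Degenne (2023) and Wang et al. (2024) proved negative results for one pull per step, while Imbens et al. (2025) showed that adaptivity can dominate uniform sampling. Komiyama et al. (2022) describe minimax exponents through a game in which empirical means vary between batches. Our second lower bound builds on that view. Nitinawarat et al. (2013) study fixed-horizon controlled testing of finitely many hypotheses. Our second algorithm implements Blackwell's (1956) approachability by exponential weights. Its new ingredient is the inequality in Lemma 5.4.

## 2. Problem Setup

Fix $2\le K<L$ and $0<p\le 1/2$, and write $[L]=\{1,\dots,L\}$. An *instance* is a vector $w\in(0,p]^L$ whose $K$-th largest entry $a(w)$ exceeds its $(K+1)$-th largest entry $b(w)$. Its top $K$ items form the set $S(w)$.

At each step the agent lists $K$ distinct items. Item $i$ is attractive with probability $w(i)$, independently across items and steps. The agent observes the listed items up to and including the first attractive one, or all $K$ if none is attractive. We write $P_{w,S}$ for the law of the feedback on list $S$.

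An algorithm $\pi$ knows $L,K,p$ and the budget $T$, and may randomize. After $T$ steps it outputs a set $\hat S$. Its *error exponent* is
$$\mathcal E^\pi(w)=\liminf_{T\to\infty}-\frac1T\log \mathbb P_w\big(\hat S\ne S(w)\big).$$
It is *consistent* if its error probability tends to zero on every instance.

Let $d$ be the Bernoulli KL divergence, and define
$$\beta(u,v)=\min_y\{d(y,u)+d(y,v)\}=-2\log\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big).$$
Put $\beta(w)=\beta(b(w),a(w))$. This is the exponent of the empirical top-$K$ rule when all $L$ items are observed at every step. Further, let
$$\mu=\sum_{k=1}^K(1-p)^{k-1},\qquad\text{so that}\qquad \frac1\mu\le p+\frac1K\le\frac2\mu .$$
With $z=(\sqrt{a(w)}+\sqrt{b(w)})/2$, the gap complexity is
$$H(w)=\frac1{\beta(w)}+W(w),\qquad W(w)=\sum_{i=1}^L\frac{w(i)+1/K}{(\sqrt{w(i)}-z)^2}.$$

For $1<\kappa\le\infty$, the best uniformly attainable fraction of $\beta$ is
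$$\rho^*_\kappa=\sup_\pi\ \inf_{w:\ a(w)\le\kappa b(w)}\frac{\mathcal E^\pi(w)}{\beta(w)}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 3. Algorithms

A *sweep* of a set $D$ observes each of its items once. At each step, up to $K$ pending items are listed first. Any unused positions are filled arbitrarily, and their feedback is ignored. The *load* of a set $I$ is $c(I)=\sum_{i\in I}(w(i)+1/K)$, and $\hat c(I)$ is the same sum with empirical means.

**Algorithm 1: CascadeHalving$(\eta)$.** Let $R=\lceil\log_2(2+2L/(\eta\mu))\rceil$, $C_r=\eta2^{R-r}$ and $D=[L]$. Throughout, $k$ is $K$ minus the number of accepted items. If $k\in\{0,|D|\}$, output the forced answer. For $r=1,\dots,R$:

1. Sweep $D$ for $\lfloor\eta T/R\rfloor$ steps. Compute $\hat w$ from the complete sweeps of this phase.
2. Let $\hat z$ be the midpoint of the $k$-th and $(k+1)$-th largest values of $\sqrt{\hat w(i)}$ on $D$.
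3. Sort $D$ by increasing $|\sqrt{\hat w(i)}-\hat z|$, and keep the longest prefix with $\hat c\le C_r$.
4. Accept the removed items that were in the empirical top $k$. Reject the other removed items.

Finally, sweep $D$ for the remaining time. Output the accepted items together with the top $k$ items of this last phase.

The second algorithm is designed for large $\mu$. Its parameters are
$$\alpha=\min\{1,\kappa^2/2\},\qquad N=\max\{\alpha K,\ \alpha(L-K)+K/2\},$$
$$\zeta=\mu^{-1/3},\qquad m=\lceil5/\zeta^2\rceil+1,\qquad \rho=(1-2p)\Big(1-\frac{2m}\mu\Big)\min\Big\{1,\frac\mu N\Big\}.$$

For an instance $w$, measure the interval $[b(w),\min\{a(w),\kappa b(w)\}]$ in the coordinate $\arcsin\sqrt v$. Remove a fraction $\zeta$ of its length from each end. The remaining interval $[B,A]$ is the *window* of $w$, and we put $e(w)=\beta(B,A)$.

A *pair* consists of two instances $w,w'$ with $S(w)\neq S(w')$. We attach weights $\theta$ and $1-\theta$ to its members. If the window of $w$ contains that of $w'$, then $\theta=r/(1+r)$, with $r$ from Lemma 5.3. If neither window contains the other, then $\theta=1/2$.

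**Algorithm 2: CascadePairs$(\kappa)$.** Let $n=\lfloor\sqrt T\rfloor$. Give the score $g(w)=0$ to each instance with entries in $\{p/T,2p/T,\dots,p\}$. Repeat $n$ times:

1. Give each pair of these instances a probability proportional to $\exp\{-[\theta g(w)+(1-\theta)g(w')]/\sqrt n\}$. Let $v$ denote the random instance obtained by drawing a pair and then choosing $w$ with probability $\theta$, and $w'$ otherwise.
2. Define $\lambda_i$ by $\operatorname{logit}\lambda_i=\mathbb E\operatorname{logit}v(i)$, and put $J_i=\mathbb E\,d(\lambda_i,v(i))$.
3. Let $S$ list the $K$ items with largest $J_i$, in decreasing order. Show $S$ for $n$ steps, and let $q$ be the empirical distribution of the feedback.
4. Add $\mathrm{KL}(q\|P_{w,S})-\rho e(w)$ to each score $g(w)$.

Output $S(w)$ for an instance of smallest score. This algorithm enumerates a grid and is not computationally efficient.

## 4. Main results

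We first show that, for small $p$, $\beta(w)$ is essentially the best exponent on any single instance, whatever the catalogue size.

**Proposition 4.1.** *Every consistent algorithm has $\mathcal E^\pi(w)\le\beta(w)$ for all $w$. For each $w$, some consistent algorithm has $\mathcal E^\pi(w)\ge(1-9p)\beta(w)$.*

### 4.1 Upper bounds on the error probability

**Theorem 4.2.** *For $0<\eta\le1/40$ and every instance $w$, Algorithm 1 satisfies*
$$\mathcal E^\pi(w)\ge\min\Big\{(1-20\eta)\beta(w),\ \frac{\eta^2}{900\,R\,W(w)}\Big\}.$$

**Interpretation of the bound.** Each item is charged for its own clicks and its own share of the list. The logarithm $R$ affects only this charge. For example, if the values $\sqrt{w(i)}$ are equally spaced, then $W\beta\lesssim1/\mu$. Taking $\eta$ to be a large constant times $\sqrt{(\log L)/\mu}$ gives the optimal exponent $(1-o(1))\beta(w)$ whenever $\log L=o(\mu)$.

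**Specialization to two click probabilities.** Suppose the optimal items have probability $p\le1/K$ and the others have probability $p-\Delta$. Then $H\lesssim pL/(K\Delta^2)$. The bound for CascadeBAI has order $L/(K\Delta^2)$, up to logarithms. Theorem 4.2 therefore improves the exponent obtained by converting that bound by a factor of order at least $1/p$, up to logarithms.

The next theorem allows any number of items to be tied with either borderline item.

**Theorem 4.3.** *If $\mu>22^3$, then on every instance $w$, Algorithm 2 satisfies*
$$\mathcal E^\pi(w)\ge\big(1-22\mu^{-1/3}\big)\min\Big\{1,\frac\mu N\Big\}\ \beta\big(b(w),\min\{a(w),\kappa b(w)\}\big).$$
*Hence $\rho^*_\kappa\ge(1-22\mu^{-1/3})\min\{1,\mu/N\}$.*

We have $N\to L/2$ as $\kappa\downarrow1$. For comparison, spreading $\mu$ observations evenly gives each item only the rate $\mu/L$.

### 4.2 Lower bounds on the error probability

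**Theorem 4.4.** *For every algorithm there is an instance $w\in[p/2,p]^L$ with*
$$\mathcal E^\pi(w)\lesssim\frac1{H(w)\log(2+L/\mu)}.$$

On $[p/2,p]^L$, the quantity $W(w)$ has the same order as the coefficient of $\log(1/\delta)$ in the lower bound of Zhong et al. (2020). With a fixed budget, that coefficient must therefore grow by a logarithmic factor on some instance.

**Theorem 4.5.** *Let $M=\max\{K,L-K\}$, $M_0=L-M-1$ and $\mu^*=(M^2+M_0^2)/(2M)$. For every $\kappa>1$,*
$$\rho^*_\kappa\le\min\Big\{\frac{2\mu}M,\ \ 1-\frac{(\mu^*-\mu)_+^2}{3M^2}\Big\}.$$
*This holds already on instances with two click probabilities.*

### 4.3 Comparison of the upper and lower bounds

**Corollary 4.6.** *For all $L,K,p$,*
$$\sup_\pi\inf_w H(w)\,\mathcal E^\pi(w)\asymp\frac1{\log(2+Lp+L/K)}.$$

**Corollary 4.7.** *Let $K\to\infty$, $Kp\to0$ and $L/K\to\ell\in[1,\infty)$.*

1. *If $\ell\le3/2$, then $\rho^*_\infty\to1$.*
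2. *If $3/2<\ell<2$, then $\rho^*_\kappa\to1$ for $\kappa=(\ell-1)^{-1/2}$.*
3. *If $\ell>2$, then $\limsup\rho^*_\kappa\le1-\dfrac{(\ell-2)^4}{12(\ell-1)^4}$ for every $\kappa>1$.*

The two theorems remain close when clicks often cut the list short. Since $\mu^*\ge(\sqrt2-1)(L-1)$, the transition for large $\mu$ and $\kappa\downarrow1$ always lies in $2\le L/\mu\le1+\sqrt2$. If also $L/K\to\infty$, then $\rho^*_\kappa\sim2\mu/L$.

## 5. Proof sketch

We state the main lemmas here. Complete proofs are in Appendix B.

### 5.1 Analysis of partial feedback

The first lemma controls the estimates and the number of observations on a single event.

**Lemma 5.1.** *Sweep $D$ for $\tau\ge L$ steps. Let $n$ be the number of complete sweeps and $\hat w$ their empirical means. Given the past, with probability at least $1-(\tau+1)^{L+1}e^{-\xi}$, the following hold with $s^2=\xi/n$.*

1. *$\sum_{i\in D}(\sqrt{\hat w(i)}-\sqrt{w(i)})^2\le s^2$.*
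2. *For all $I\subseteq D$, $\hat c(I)\le2c(I)+2s^2$ and $c(I)\le2\hat c(I)+2s^2$.*
3. *$\tau-L\le n(1+2c(D))+2\xi$.*
4. *If $\hat w(i)\le\hat w(j)$ for some $i\in D\cap S(w)$ and $j\in D\setminus S(w)$, then $n\beta(w)\le\xi$.*

The second lemma shows that the list chosen by Algorithm 2 is informative for every feedback distribution, even one with unusually many early clicks.

**Lemma 5.2.** *Let $v$ be a finitely supported random instance, and define $J$ and $S$ as in Algorithm 2. Let $J_{(k)}$ be the $k$-th largest $J_i$. If $0\le t\le\sum_{k=1}^K(1-p)^{k-1}J_{(k)}$, then every feedback distribution $q$ satisfies*
$$\mathbb E\,\mathrm{KL}(q\|P_{v,S})\ge t-t^2 .$$

### 5.2 Proof sketch of Theorem 4.3

We want to ensure that two instances with different answers never both finish with substantially negative scores. It suffices to keep a suitable weighted average of their scores nearly nonnegative.

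**Choice of weights.** Equal weights can fail when one window lies inside the other. The next lemma handles this case. Put $\psi_r(u,v)=\min_y\{r\,d(y,u)+d(y,v)\}$.

**Lemma 5.3.** *Let $B\le B'<A'\le A$ lie in $(0,1/2]$, and put $e=\beta(B,A)$ and $e'=\beta(B',A')$. There is $r\in[e'/e,1]$ such that*
$$\min\{\psi_r(A,B'),\,re\}+\min\{\psi_r(B,A'),\,re\}\ge re+e'.$$

**Sufficient observation rates.** Given $\lambda\in(0,p]^L$, rank the items by decreasing $\lambda_i$, breaking ties arbitrarily. Assign rates $\omega_i$ as follows.

| Items | Ranks | Rate $\omega_i$ |
|---|---|---|
| upper | at most $K-m$ | $1/2$ |
| middle | $K-m+1,\dots,K+m$ | $1$ |
| lower | more than $K+m$ | $\alpha$ |

Let $\Gamma_\lambda(w)=\sum_i\omega_i\,d(\lambda_i,w(i))$.

**Lemma 5.4.** *For every $\lambda$ and every pair $w,w'$,*
$$\theta\,\Gamma_\lambda(w)+(1-\theta)\Gamma_\lambda(w')\ge\theta e(w)+(1-\theta)e(w').$$

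The rates depend only on $\lambda$, and the weight depends only on the pair. We may therefore average this inequality over pairs and apply Lemma 5.2. Exponential weights then control all pairs simultaneously.

### 5.3 Proof sketch of Theorems 4.4 and 4.5

Consider an auxiliary environment $Q$. Its click probabilities $\lambda_t(i)$ may depend on the past and on $T$, but stay in a fixed compact subset of $(0,1)$. Let $Z_w$ be the sum of $d(\lambda_t(i),w(i))$ over all observations.

**Lemma 5.5.** *Let $\mathcal F$ be a finite set of instances, with a number $\gamma_w$ for each. Suppose that with $Q$-probability tending to one, some $w\in\mathcal F$ has $\hat S\ne S(w)$ and $Z_w\le\gamma_wT+o(T)$. Then $\mathcal E^\pi(w)\le\gamma_w$ for some $w\in\mathcal F$.*

Stationary environments give Theorem 4.4 and the bound $2\mu/M$. In Corollary 4.7, the latter excludes only $\ell>3$.

To reach $\ell>2$, we first place one item partway between the two click levels. The agent must then guard against two kinds of swap, and it lacks the observations to cover both. The environment waits to see which swap was neglected, and then makes that swap ambiguous.

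## 6. Summary and Future work

We determined the order of the fixed-budget loss in cascading bandits, and found a sharp threshold for uniform optimality on instances with small relative gaps.

Three questions remain. For unrestricted relative gaps, our bounds place the rare-click threshold only between $3K/2$ and $2K$. For general $Kp$, we do not know whether $\mu=\mu^*$ is the exact boundary. Finally, our results concern $T\to\infty$, and an efficient version of Algorithm 2 for moderate budgets and short lists would be useful.

## Appendix A. Useful facts

**Types** (Cover and Thomas, 2006, Section 11.1). For $n$ independent draws from a law $P$ on $k$ points, there are at most $(n+1)^{k-1}$ empirical distributions. Each such distribution $q$ has probability at most $e^{-n\mathrm{KL}(q\|P)}$.

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider $U$ experts, losses in $[-G,G]$ and learning rate $\gamma$. Over $n$ rounds, the cumulative weighted-average loss exceeds the loss of any expert by at most $(\log U)/\gamma+\gamma nG^2/2$.

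**Divergences.** Both $d$ and $\beta$ increase as their arguments move apart, and
$$(\sqrt u-\sqrt v)^2\le\beta(u,v)\le d(u,v).$$
Let $0<u<v\le1/2$ have logits $s<t$. Then $\beta(u,v)\le-\log(1-v)\le2v$. With $\Lambda(x)=\log(1+e^x)$, Taylor's formula gives
$$d(u,v)=\int_s^t(t-x)\Lambda''(x)\,dx,\qquad d(v,u)=\int_s^t(x-s)\Lambda''(x)\,dx,$$
$$\beta(u,v)=\Lambda(s)+\Lambda(t)-2\Lambda\big(\tfrac{s+t}2\big)=\int_s^t\min\{x-s,t-x\}\Lambda''(x)\,dx .$$
These formulas yield four facts.

**(A1)** $\beta(u,v)<d(u,v)$, and $\beta(u,v)\le\alpha\,d(u,v)$ if $v\le\kappa^2u$. For the second claim, $\Lambda''$ varies on $[s,t]$ by a factor at most $v/u$, and the integrals of the two kernels are in ratio $1/2$.

**(A2)** $\beta(u,v)\le d(v,u)/2$. Indeed, $(x-s)/2-\min\{x-s,t-x\}$ has integral zero and changes sign once, from negative to positive, while $\Lambda''$ increases on $(-\infty,0]$.

**(A3)** If $B<A\le B'<A'$, then $f(B,A')\ge f(B,A)+f(B',A')$ for $f=d$ and for $f=\beta$. This follows by comparing the kernels.

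**(A4)** If $B\le B'\le A\le A'$, then $\beta(B,A')+\beta(B',A)\ge\beta(B,A)+\beta(B',A')$. This follows from the convexity of $\Lambda$.

## Appendix B. Proofs of main results

### B.1 Proof of Lemma 5.1

Generate each item's recorded observations in advance. The types bound, with a union over $n\le\tau$, shows that
$$n\sum_{i\in D}d(\hat w(i),w(i))\le\xi$$
with the stated probability. This gives part 1. Part 2 follows from $x^2\le2y^2+2(x-y)^2$.

Every step of a sweep, except possibly the last, either records a click or observes $K$ pending items. The complete sweeps therefore take at most $n(1+\hat c(D))$ steps. The unfinished sweep takes at most $L$ steps. Part 3 now follows from part 2.

For part 4, take a point of $[\hat w(i),\hat w(j)]$ and let $y$ be its projection onto $[b(w),a(w)]$. Then
$$d(\hat w(i),w(i))+d(\hat w(j),w(j))\ge d(y,a(w))+d(y,b(w))\ge\beta(w).\qquad\blacksquare$$

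### B.2 Proof of Lemma 5.2

By the definition of $\lambda_i$, the numbers $\mathbb E\log\frac{\lambda_i}{v(i)}$ and $\mathbb E\log\frac{1-\lambda_i}{1-v(i)}$ are equal. Both therefore equal $J_i$. Let $X$ be the sum of $J_i$ over the observed items. The Gibbs variational inequality gives
$$\mathbb E\,\mathrm{KL}(q\|P_{v,S})=\mathrm{KL}(q\|P_{\lambda,S})+\mathbb E_qX\ge-\log\mathbb E_\lambda e^{-X}\ge-\log\mathbb E_pe^{-X}.$$
Here $\mathbb E_p$ uses click probability $p$ at every position. The last step holds because $\lambda_i\le p$ and $X$ increases with the number of observations.

Scaling all $J_i$ down can only decrease the right side, so we may assume $\mathbb E_pX=t$. Write $\pi_k=(1-p)^{k-1}$. For $l\ge k$ we have $\pi_l=\pi_k\pi_{l-k+1}$ and $J_{(l)}\le J_{(l-k+1)}$. Hence
$$\mathbb E_pX^2\le2\sum_kJ_{(k)}\sum_{l\ge k}\pi_lJ_{(l)}\le2t^2 .$$
It follows that $-\log\mathbb E_pe^{-X}\ge1-\mathbb E_pe^{-X}\ge t-t^2$. $\blacksquare$

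### B.3 Proof of Lemma 5.3

Let $y_1$ and $y_2$ be the minimizers in $\psi_r(A,B')$ and $\psi_r(B,A')$. Their logits are the corresponding weighted averages of logits. Thus $y_1\ge y_2$ whenever
$$r\ge r_0:=\frac{\operatorname{logit}A'-\operatorname{logit}B'}{\operatorname{logit}A-\operatorname{logit}B},$$
with equality at $r=r_0$. Choose the smallest $r\in[r_0,1]$ for which
$$\psi_r(A,B')\ge e',\qquad\psi_r(B,A')\ge e',\qquad re\ge e'.\tag{B.1}$$
It exists by continuity, since all three hold at $r=1$. Given (B.1), it remains to prove
$$\psi_r(A,B')+\psi_r(B,A')\ge re+e'.\tag{B.2}$$

If $r=r_0$, then $y_1=y_2$, and (B.2) follows from the definition of $\beta$. Otherwise one inequality in (B.1) is an equality. If it is the third, adding the first two gives (B.2).

Suppose $\psi_r(B,A')=e'$. Then $y_2>B'$, since otherwise $d(y_2,A')\ge d(B',A')>e'$. The function
$$F(y)=d(y,B')-r\,d(y,B)$$
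is convex because $r\le1$. Moreover,
$$F(B')\le0,\qquad F(y_2)=d(y_2,B')+d(y_2,A')-e'\ge0.$$
As $B'<y_2\le y_1$, convexity gives $F(y_1)\ge0$. Therefore
$$\psi_r(A,B')=r\,d(y_1,A)+d(y_1,B')\ge r\,[d(y_1,A)+d(y_1,B)]\ge re,$$
which proves (B.2).

If instead $\psi_r(A,B')=e'$, apply the same argument to $F(y)=d(y,A')-r\,d(y,A)$ and the points $y_2\le y_1<A'$. $\blacksquare$

### B.4 Proof of Lemma 5.4

Write $[B,A]$ and $[B',A']$ for the two windows, and put $e=e(w)$ and $e'=e(w')$. Call $w$ *regular* if every lower item has $\lambda_i\le B$ and every upper item has $\lambda_i\ge A$. Define regularity of $w'$ in the same way.

**Irregular instances.** Let $h\le\pi/4$ be the angular length of the interval from which the window of $w$ was cut. Two points at angular distance $x$ have $\beta$-value $f(x)=-2\log\cos x$. On $[0,\pi/4]$ we have $x^2\le f(x)\le1.2x^2$ and $f'(x)\le3x$. Consequently,
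$$(1-6\zeta)f(h)\le e\le1.2h^2.\tag{B.3}$$

If a lower item has $\lambda_i>B$, then so do at least $m$ items outside $S(w)$. If an upper item has $\lambda_i<A$, then so do at least $m$ items of $S(w)$. Each such item contributes at least $\zeta^2h^2/2$ to $\Gamma_\lambda(w)$. Since $(m-1)\zeta^2\ge5$, we obtain:

$(\ast)$ If $w$ is irregular, then $\Gamma_\lambda(w)\ge2e$, even after any one item is deleted from the sum.

Now fix $i\in S(w)\setminus S(w')$ and $j\in S(w')\setminus S(w)$. Then
$$w(i)\ge A,\qquad w'(i)\le B',\qquad w(j)\le B,\qquad w'(j)\ge A'.$$

**Case 1: $B\le B'<A'\le A$.** We must show $r\Gamma_\lambda(w)+\Gamma_\lambda(w')\ge re+e'$. If $w$ is irregular, this follows from $(\ast)$ and $re\ge e'$.

If $w$ is regular, the contributions of $i$ and $j$ have the following lower bounds.

| Item | middle | lower | upper |
|---|---|---|---|
| $i$ | $\psi_r(A,B')$ | $r\alpha\,d(B,A)$ | $d(A,B')/2$ |
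| $j$ | $\psi_r(B,A')$ | $\alpha\,d(B,A')$ | $r\,d(A,B)/2$ |

Apply (A1), (A2) and $\psi_r\le\psi_1=\beta$. Item $i$ contributes at least $\min\{\psi_r(A,B'),re\}$, and item $j$ at least $\min\{\psi_r(B,A'),re\}$. Lemma 5.3 completes this case.

**Case 2: neither window contains the other.** Name the instances so that $B\le B'$ and $A\le A'$. We must show $\Gamma_\lambda(w)+\Gamma_\lambda(w')\ge e+e'$.

Suppose an item has value at most $u$ in one instance and at least $v\ge u$ in the other. Suppose also that all lower items have $\lambda\le u$ and all upper items have $\lambda\ge v$. By the definition of $\beta$ and (A2), this item contributes at least
$$\min\{\beta(u,v),\ \alpha\,d(u,v)\}.\tag{B.4}$$
By (A1), this equals $\beta(u,v)$ when $v\le\kappa^2u$. There are five possibilities.

- *Both instances are irregular.* Apply $(\ast)$ to each.
- *Only $w$ is regular.* Item $j$ contributes at least $e$, by (B.4) with $(B,A)$. The other items contribute at least $e'$, by $(\ast)$ for $w'$.
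- *Only $w'$ is regular.* Item $j$ contributes at least $e'$, by (B.4) with $(B',A')$. The other items contribute at least $e$, by $(\ast)$ for $w$.
- *Both are regular and $A\le B'$.* Item $j$ contributes at least $e+e'$, by (B.4) with $(B,A')$, (A3) and (A1).
- *Both are regular and $B'<A$.* Then $A'\le\kappa^2B$. Items $j$ and $i$ contribute at least $\beta(B,A')$ and $\beta(B',A)$, and (A4) applies. $\blacksquare$

### B.5 Proof of Lemma 5.5

Under $Q$, the difference $\log(dQ/d\mathbb P_w)-Z_w$ is a sum of $T$ bounded martingale differences. It is therefore at most $T^{2/3}$ for every $w\in\mathcal F$, with probability tending to one.

By the pigeonhole principle, there is a fixed $w$ such that, for infinitely many $T$, the event
$$\{\hat S\ne S(w),\ \ \log(dQ/d\mathbb P_w)\le\gamma_wT+o(T)\}$$
has $Q$-probability at least $1/(2|\mathcal F|)$. Its $\mathbb P_w$-probability is then at least $e^{-\gamma_wT-o(T)}$. $\blacksquare$

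### B.6 Proof of Proposition 4.1

Let $y$ attain the minimum defining $\beta(w)$. Move one item of value $a(w)$ to $y-\iota$, and one item of value $b(w)$ to $y+\iota$. In this environment, a consistent algorithm's output differs from $S(w)$ with probability tending to one. Each item is observed at most $T$ times. Apply Lemma 5.5 and let $\iota\downarrow0$.

For the second claim, we may assume $p<1/9$. Sweep all items for $\lfloor\sqrt T\rfloor$ steps, and let $S'$ be the empirical top $K$. If $S'=S(w)$, output it. Otherwise pick $i\in S(w)\setminus S'$ and $j\in S'\setminus S(w)$, and sweep these two for the remaining time. Output $S'$ if $\hat w(i)\le\hat w(j)$, and $S(w)$ otherwise. The law of large numbers shows that this algorithm is consistent.

Under $w$, apply Lemma 5.1 to the second phase with $\xi=(1-9p)\beta(w)T\le2pT$. A sweep of the two items takes at most one step plus its number of clicks. Part 1 gives
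$$T-o(T)\le n(1+4p)+2\xi,$$
so $n\ge(1-8p)T-o(T)$. For large $T$, part 4 excludes an error. $\blacksquare$

### B.7 Proof of Theorem 4.2

Let $\xi$ be $T$ times the claimed exponent. With prob
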